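# Asymptotic Optimality of Compress-and-Forward with Coherent Relays in Dense Acyclic Fading Networks with One Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated sources are to be sent to one multi-antenna decoder over a Gaussian relay network of $V$ single-antenna nodes. The compress-and-forward conditions of Yassaee and Aref are sufficient for this task, and are within $O(V)$ nats of the cut-set conditions. We prove that they are also necessary, to within $o(V)$ nats, for every acyclic network whose mean link gains are at most $\Lambda/V$, with $\Lambda$ fixed. The fading is i.i.d., zero-mean, proper and sub-Gaussian, which includes Rayleigh and uniform phase fading. The decoder knows all the fading, and no transmitting node knows the fading on links into later nodes. Relays know their incoming channels and all codebooks, and may use arbitrary maps. Consequently, Gaussian noisy network coding attains the capacity region of these networks up to a loss per node that vanishes as $V\to\infty$, while the cut-set bound can be loose by an amount linear in $V$. The converse eliminates the relays in groups, using a conditional central limit theorem that holds uniformly over codes and block lengths.

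## I. Introduction

Suppose that many small radios collect correlated measurements and forward them, over several hops, to a processor with a large antenna array. Each radio hears many others, none of them strongly. Each knows the channel through which it receives, and may decode, denoise, amplify or quantize. We ask:

*Which sources can be delivered over such a network, and can the relays do substantially better than quantizing what they hear?*

Yassaee and Aref [1] gave sufficient conditions for Slepian–Wolf coding over any relay network. For each cut, the conditional entropy of the sources must be less than a mutual information minus a penalty for describing relay noise. For independent messages these are the rates of noisy network coding [2]. In Gaussian networks they are within $O(V)$ of the cut-set bound [1]–[3], and a gap linear in $V$ between that bound and capacity is unavoidable in general [4], [5]. For Rayleigh networks with $\kappa$ hops and width $m$, the gap is at most $m\ln\kappa+m$ [6]. With instantaneous channel knowledge at every node it can be made independent of $\kappa$, at a cost of order $m^3$ [7]. When each node receives bounded power, the capacity is itself $O(V)$, so these results do not determine its leading term.

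Converses that recover the penalty term have required special structure. Examples are modulo-sum channels with one relay [8], and two-hop networks whose relays are denied the codebooks [9], [10]. The strengthened cut-set bounds of [5], [11], [12] concern one or two relays.

We prove that the penalty is necessary in large acyclic fading networks with single-antenna relays, weak links, one fully informed decoder and no knowledge of downstream fading. The conditions of [1], evaluated with Gaussian inputs and Gaussian quantizers, are then necessary to within $o(V)$. Subject to these assumptions, the topology, the gains and the sources are arbitrary. The relays are coherent and know the codebooks, so nothing in the model prevents them from decoding. Indeed, the conclusion becomes false if each layer of relays may pool its antennas (Remark 2).

The proof removes the nodes in small groups, starting from the last. What a group reveals is replaced by noisy scalar observations of the earlier transmitters. This is modeled on adaptive interpolation in high-dimensional inference [13], [14]; see also [15], [16]. Those works treat a prescribed prior and prescribed output maps. Here both come from an arbitrary code, whose length tends to infinity before $V$ does. We also adapt known ideas on Gaussian limits of random projections [17], [18], Fisher information and the CEO problem [19], [20], perturbation by side information [21], regularity at a penalized optimum [22], and continuity of entropy [23].

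Section II contains the model and preliminary facts. Section III evaluates the sufficient conditions. Section IV studies one group of relays. Section V proves the converse, and Section VI applies it to capacity regions. Section VII concludes.

## II. Preliminaries and Definitions

### A. Notation

Logarithms are natural. A *standard* array has i.i.d. $\mathcal{CN}(0,1)$ entries. Products and quotients of arrays are entrywise. For rates we write $r_{\mathcal W}=\sum_{u\in\mathcal W}r_u$.

If $T=(T',T'')$ with $T'$ discrete and $T''\in\mathbb C^m$, put
$$\hat H(T|S)=H(T'|S)+h(T''|T',S)-m\ln(\pi e).$$
If $S$ determines the variances $\sigma=(\sigma_i)$, then $\mathsf D(Y|S;\sigma)$ is the average divergence of the law of $Y$ given $S$ from $\bigotimes_i\mathcal{CN}(0,\sigma_i)$.

### B. Sub-modular Functions

Let $\phi$ be sub-modular with $\phi(\emptyset)=0$. We use three standard facts [24].

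* **(S1)** If $\mathcal W$ is a random set and $\theta_u=\Pr(u\in\mathcal W)$, then $\mathbb E\phi(\mathcal W)\ge\int_0^1\phi(\{u:\theta_u>s\})\,ds$.
* **(S2)** The union of all minimizers of $\phi$ is a minimizer. It is invariant under every symmetry of $\phi$.
* **(S3)** Let $\phi\ge0$ and $R\ge0$. The largest total of a vector $0\le R'\le R$ with $R'_{\mathcal W}\le\phi(\mathcal W)$ for all $\mathcal W$ is $\min_{\mathcal W}[\phi(\mathcal W)+\sum_{u\notin\mathcal W}R_u]$.

### C. Some Gaussian Estimates

* **(G1)** [25] Let $\Xi$ be standard and independent of $(x,S)$, and let $S$ determine $\gamma\ge0$. Put $O_\tau=\sqrt{\tau\gamma}\,x+\Xi$. Then
$$\frac{d}{d\tau}I(x;O_\tau|S)=\sum_i\mathbb E\,\gamma_i\big|x_i-\mathbb E[x_i|S,O_\tau]\big|^2,$$
which is non-increasing in $\tau$. Two independent observations with gains $\gamma,\gamma'$ are equivalent to one with gain $\gamma+\gamma'$.
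* **(G2)** [26] If $\sigma_i\le c$, then, given $S$, the array $Y$ can be coupled to $Y'\sim\bigotimes_i\mathcal{CN}(0,\sigma_i)$ so that $\mathbb E\|Y-Y'\|^2\le c\,\mathsf D(Y|S;\sigma)$. The same bound therefore holds for $\mathbb E\|\mathbb E[Y|S]\|^2$.

**Lemma 1.** *Let $\Xi,\Xi'\in\mathbb C^m$ be standard, with $I(\Xi;x,S)\le\theta$ and $\Xi'$ independent of $(x,S)$. Then*
$$|h(x+\Xi|S)-h(x+\Xi'|S)|\le2\theta+2\sqrt{\theta(m+\mathbb E\|x\|^2)}.$$

**Lemma 2.** *In the setting of (G1), let $S(s)=(S,\sqrt{\gamma+s}\,x+\Xi)$ and $R(s)=I(x;S(s)|S)$. For $0<\tau\le s$ and every random variable $E$,*
$$\mathbb E\big\|\mathbb E[x|S(s),E]-\mathbb E[x|S(s)]\big\|^2\le\frac{2R(s)-R(s+\tau)-R(s-\tau)+I(x;E|S(s))}{\tau}.$$

Both lemmas are proved in Appendix A.

### D. System Model

The nodes are $\mathcal V=\{1,\dots,V\}$. Those in $\mathcal D\subseteq\mathcal V$ are the antennas of the decoder and do not transmit. Let $\mathcal N=\mathcal V\setminus\mathcal D$. Complements are taken in $\mathcal V$. At time $t$,
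$$Y_{v,t}=\sum_{u}\sqrt{g_{uv}}\,A_{uv,t}X_{u,t}+Z_{v,t},\tag{1}$$
where $Z$ is standard. We assume throughout that:

1. The network is acyclic: $g_{uv}=0$ unless $u\in\mathcal N$ and $u<v$.
2. The links are weak: $0\le g_{uv}\le\Lambda/V$.
3. The $A_{uv,t}$ are i.i.d. with a fixed sub-Gaussian law, and $\mathbb EA=\mathbb EA^2=0$, $\mathbb E|A|^2=1$.

Write $\mathbf A$ for all the fading. Node $v$ observes component $U_v$ of a discrete memoryless source, and is a *source node* if $U_v$ is not constant. Sources, fading and noise are independent.

**Definition 1.** In a code of length $n$ for $k$ source symbols, $X_u^n$ is a function of $U_u^k$, $Y_u^n$ and the fading on all links into nodes $1,\dots,u$. It satisfies $\sum_t\mathbb E|X_{u,t}|^2\le n$. The decoder estimates $U_{\mathcal V}^k$ from $(Y_{\mathcal D}^n,U_{\mathcal D}^k,\mathbf A)$. The sources *can be reliably transmitted* if the error probability vanishes along a sequence of codes with $n\to\infty$ and $k/n\to1$.

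**Remark 1.** Allowing non-causal relays and knowledge of upstream fading only strengthens the converse. The scheme of Section III is causal and uses no channel knowledge at the relays. The results therefore apply, in particular, to the usual model in which relays are causal and each knows its own incoming channel.

## III. Sufficient Conditions for Reliable Transmission

For $p,r\in[0,\infty)^{\mathcal N}$, put $d_v=1-e^{-r_v}$ for $v\in\mathcal N$ and $d_v=1$ for $v\in\mathcal D$. For $\mathcal W\subseteq\mathcal N$, let
$$C_{\mathcal W}(p,r)=\mathbb E\ln\det(I+\mathbf M\mathbf M^\dagger),\qquad \mathbf M=\big(\sqrt{d_vg_{uv}p_u}\,A_{uv}\big)_{v\notin\mathcal W,\,u\in\mathcal W}.$$

**Definition 2.** A *policy* is a random pair $(p,r)$ with finitely many values and $\mathbb Ep_u\le1$ for all $u$. Its cut function is
$$f(\mathcal W)=\mathbb E\,[\,C_{\mathcal W}(p,r)-r_{\mathcal W}\,].\tag{2}$$

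**Proposition 1** ([1]). *The sources can be reliably transmitted if some policy satisfies $H(U_{\mathcal W}|U_{\mathcal W^c})<f(\mathcal W)$ for every $\mathcal W\subseteq\mathcal N$ that contains a source node.*

*Proof.* Regard $\mathcal D$ as one node with output $Y_0=(Y_{\mathcal D},A)$. Theorem 2 of [1], extended to Gaussian channels as usual [1], [2], gives this statement with
$$I(X_{\mathcal W};Y_0,\hat Y_{\mathcal N\setminus\mathcal W}|X_{\mathcal N\setminus\mathcal W},Q)-I(Y_{\mathcal W};\hat Y_{\mathcal W}|X_{\mathcal N},Y_0,\hat Y_{\mathcal N\setminus\mathcal W},Q)$$
in place of $f(\mathcal W)$. Take $Q=(p,r)$ and conditionally independent inputs $X_u\sim\mathcal{CN}(0,p_u)$. Let $\hat Y_v$ be $Y_v$ plus Gaussian noise of variance $1/(e^{r_v}-1)$, or a constant if $r_v=0$. The two terms become $\mathbb EC_{\mathcal W}$ and $\mathbb Er_{\mathcal W}$. ∎

For $\mu\in(0,1]^{\mathcal W}$ define
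$$\Psi_{\mathcal W}(p,r,\mu)=\sum_{u\in\mathcal W}(\mu_u-1-\ln\mu_u)+\sum_{v\notin\mathcal W}\ln\Big(1+d_v\sum_{u\in\mathcal W}g_{uv}p_u\mu_u\Big).\tag{3}$$

**Lemma 3.** *$C_{\mathcal W}(p,r)$ is sub-modular in $\mathcal W$. If the $p_u$ are bounded by a constant, then $\min_\mu\Psi_{\mathcal W}(p,r,\mu)\le C_{\mathcal W}(p,r)+o(V)$, uniformly in $g,p,r,\mathcal W$.*

*Proof.* Let $X$ be standard and $\tilde Y_v=\sum_u\sqrt{d_vg_{uv}p_u}A_{uv}X_u+Z_v$. Then $C_{\mathcal W}=\hat H(X_{\mathcal N\setminus\mathcal W},\tilde Y_{\mathcal W^c}|A)$, which is sub-modular.

Next, pad $\mathbf M^\dagger$ with zeros to size $V\times V$. Theorem 2.3 of [27] applies to every sequence of bounded variance profiles. In our notation it states that $C_{\mathcal W}=\Psi_{\mathcal W}(p,r,\mu)+o(V)$ at a positive solution of
$$\frac1{\mu_u}=1+p_u\sum_{v\notin\mathcal W}\frac{g_{uv}d_v}{1+d_v\sum_{u'\in\mathcal W}g_{u'v}p_{u'}\mu_{u'}}.\tag{4}$$
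The error is uniform because the sequence of profiles is arbitrary. ∎

## IV. What a Group of Relays Can Extract

Consider $K$ receivers and their $M=Kn$ samples, indexed by $i=(v,t)$. The statements in this section concern any sequence of instances with $V\to\infty$; $K$ and $n$ may vary along it. For an array $\zeta=(\zeta_{u,t})$, write
$$\langle A,\zeta\rangle_{v,t}=\sum_u\sqrt{g_{uv}}A_{uv,t}\zeta_{u,t}.$$

**Definition 3.** An array $\zeta$ with bounded entries is *diffuse given $S$* if $\mathbb E\|\mathbb E[\zeta|S,E]\|^2=o(Vn)$ whenever $I(\zeta;E|S)=O(M)$.

In words, the amount of information that the group can collect is too small to estimate $\zeta$. Such a signal looks like Gaussian noise to the group, even when the fading is known.

**Lemma 4.** *Let $y=\langle A,\zeta\rangle+z$, and let $\nu>0$ be constant. Suppose that:*

1. *$\zeta$ is diffuse given $S$.*
2. *Given $(S,\zeta)$, the law of $(A,z)$ has average divergence $o(M)$ from the law under which $A$ is as in (1) and $z$ is independent of $A$ with i.i.d. $\mathcal{CN}(0,\nu)$ entries.*
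3. *$S$ determines bounded $c_i\ge0$ with $\sum_{v,t}\mathbb E\big|\sum_ug_{uv}|\zeta_{u,t}|^2-c_{v,t}\big|=o(M)$.*

*Then $\mathsf D(y|A,S;c+\nu)=o(M)$.*

The proof is in Appendix B.

The next lemma concerns a description $T$ of signal plus noise, both nearly Gaussian. A single quantity bounds from below what $T$ reveals about the noise, and from above what it reveals about the signal.

**Lemma 5.** *Let $G,N$ have at most $M$ entries. Let $\mathcal C_1$ determine $\mathcal C_0$ and $G$, and let $\mathcal C_0$ determine arrays $\delta,\sigma,J$. Suppose that $\delta_i,\sigma_i$ lie between positive constants, that $0\le\sigma_iJ_i\le1-\eta$ for a constant $\eta>0$, and that*
$$\mathsf D(G|\mathcal C_0;\delta)=o(M),\qquad\mathsf D(N|\mathcal C_1;\sigma)=o(M).\tag{5}$$
*For a random variable $T$, put $\hat N=\mathbb E[N|\mathcal C_1,T]/\sigma$. Then*
$$I(N;T|\mathcal C_1)\ge\sum_i\mathbb E\Big[-\ln(1-\sigma_iJ_i)+\frac{\sigma_i(|\hat N_i|^2-J_i)}{1-\sigma_iJ_i}\Big]-o(M).\tag{6}$$
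*If, in addition, $T$ is independent of $(\mathcal C_1,N)$ given $(\mathcal C_0,G+N)$, then*
$$I(\mathcal C_1;T|\mathcal C_0)\le\sum_i\mathbb E\Big[\ln(1+\delta_iJ_i)+\frac{\delta_i(|\hat N_i|^2-J_i)}{1+\delta_iJ_i}\Big]+o(M).\tag{7}$$

The proof is in Appendix C.

## V. Necessary Conditions for Reliable Transmission

We can now state the main result.

**Theorem 1.** *Fix $\Lambda$, the fading law and $\varepsilon>0$. There is $V_0$ with the following property. If sources can be reliably transmitted over a network of Section II-D with $V\ge V_0$, then some policy satisfies*
$$H(U_{\mathcal W}|U_{\mathcal W^c})\le f(\mathcal W)+\varepsilon V\qquad\text{for all }\mathcal W\subseteq\mathcal N.\tag{8}$$
*Its powers are bounded by a constant that depends only on $\varepsilon$ and $\Lambda$.*

*Proof.* Take $\varepsilon<1/4$. We prove (8) with $(8+\Lambda)\varepsilon$ in place of $\varepsilon$.

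*Reduction to an ordered partition.* The function $\phi(\mathcal W)=f(\mathcal W)-H(U_{\mathcal W}|U_{\mathcal W^c})$ is sub-modular, and policies can be mixed. By the minimax theorem, it suffices to find, for each distribution on cuts, a policy for which $\mathbb E\phi(\mathcal W)\ge-(7+\Lambda)\varepsilon V$.

Apply (S1), and round each $\theta_u$ up to a multiple of $1/\ell$, where $\ell=\lceil1/\varepsilon\rceil$. Adding a node $u$ to a set raises $\phi$ by at most $\phi(\{u\})\le\Lambda$. Rounding therefore raises the integral in (S1) by at most $\Lambda\varepsilon V$. It remains to find, for any nested cuts $\mathcal W_1,\dots,\mathcal W_\ell$, a policy with
$$\frac1\ell\sum_{l}\phi(\mathcal W_l)\ge-7\varepsilon V.\tag{9}$$

*Truncation.* Fix a code long enough that Fano's inequality gives, for all $\mathcal W$,
$$I(U_{\mathcal W}^k;Y_{\mathcal D}^n|U_{\mathcal W^c}^k,\mathbf A)\ge nH(U_{\mathcal W}|U_{\mathcal W^c})-n.\tag{10}$$
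Write $X_{u,t}=X^\circ_{u,t}+x_{u,t}$, where $X^\circ_{u,t}$ is a nearest point of $B(\mathbb Z+\mathrm i\mathbb Z)$. Then $|x|\le\min(B,|X|)$ and $|X^\circ|\le2|X|$. The largest entropy of a law on $\mathbb Z^2$ with second moment at most $4/B^2$ tends to zero with $1/B$. We may thus fix $B=B(\varepsilon)$ so that $H((X_u^\circ)^n)\le\varepsilon n$ for every $u$.

*Order of limits.* Fix $\eta\in(0,1/2)$. Let an integer $L$ tend to infinity, with $V$ sufficiently large in terms of $L$. The symbols $O$ and $o$ refer to this limit, uniformly over networks, sources and codes. The constant $C$ depends only on $\Lambda$ and $B$.

*Classes.* Split $\mathcal V$ into consecutive intervals $\mathcal B_1,\dots,\mathcal B_L$ whose sizes differ by at most one. Let $g'$ be $g$ with the links inside intervals deleted. Start from the partition generated by the intervals, $\mathcal D$ and the $\mathcal W_l$. The weak regularity lemma [28] refines it into *classes*, whose number is bounded independently of $V$, such that
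$$\sum_v\Big|\sum_u(g'_{uv}-\bar g_{uv})w_u\Big|\le V/L^2\qquad\text{for all }w\in[-1,1]^V.\tag{11}$$
Here $\bar g$ is obtained by averaging $g'$ over each pair of classes. Let $\bar\Psi$ be (3) with $\bar g$ in place of $g$.

Let $P_{u,t}$ be the average of $|x_{u',t}|^2$ over the class of $u$, rounded up to a multiple of $1/L$.

**Lemma 6.** *Let each $\mu^l_t\in(0,1]^{\mathcal W_l}$ be constant on classes and determined by $P_t$. There are random vectors $r_t\ge0$, constant on classes and the same for all $l$, such that for $\mathcal W=\mathcal W_l$,*
$$nH(U_{\mathcal W}|U_{\mathcal W^c})\le\sum_t\mathbb E\big[\bar\Psi_{\mathcal W}(P_t,r_t,\mu^l_t)-r_{\mathcal W,t}\big]+(6\varepsilon+C\eta+o(1))Vn.$$

We prove this in Subsection A. To apply it, consider
$$\frac1\ell\sum_l\big[\bar\Psi_{\mathcal W_l}(p,r,\mu^l)-r_{\mathcal W_l}\big]$$
for $p,r$ constant on classes. This function is concave in $r$ and strictly convex in $(\ln\mu^l)_l$. Its minimizer in $\mu$ is constant on classes by symmetry. It solves (4) with $\bar g$, so it lies in a compact set that does not depend on $r$.

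By Sion's theorem [29], we can choose the $\mu^l$ as functions of $p$ alone so that, for every such $r$, the displayed expression is at most
$$\sup_{r'}\frac1\ell\sum_l\big[\min_\mu\bar\Psi_{\mathcal W_l}(p,r',\mu)-r'_{\mathcal W_l}\big].$$
Let $r'(p)$ attain this supremum to within one.

By (11), $g'\le g$ and Lemma 3, replacing $\min_\mu\bar\Psi$ by $C_{\mathcal W_l}$ costs $o(V)$. Dividing all powers by $1+1/L$ costs at most $V/L$. With $t$ uniform on $\{1,\dots,n\}$, the pair $(P_t/(1+1/L),\,r'(P_t))$ is a policy with powers at most $B^2+1$. By Lemma 6 it satisfies (9), once $\eta$ is small and then $L$ and $V$ are large. ∎

### A. Eliminating the Nodes (Proof of Lemma 6)

Fix $\mathcal W=\mathcal W_l$ and $\mu=\mu^l$. We compare two observers. Observer 1 knows $U^{(1)}=U^k_{\mathcal V}$, and observer 0 knows only $U^{(0)}=U^k_{\mathcal W^c}$. The difference between their uncertainties is initially at least the left side of (10), up to small terms. It is zero after all nodes have been removed. We bound its decrease at each step.

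#### Observations

For a gain array $\gamma\ge0$, let
$$T_u(\gamma)=\big(X^\circ_{u,t},\ \sqrt{\gamma_{u,t}}\,x_{u,t}+\Xi_{u,t}\big)_{t\le n}\quad(u\in\mathcal N),\qquad T_u(\gamma)=Y_u^n\quad(u\in\mathcal D).$$
Write $T_{\le b}$ and $T_{<b}$ for the observations of the nodes in the first $b$ and first $b-1$ intervals.

For $b=L,\dots,0$ we construct a discrete variable $Q_b$. It determines gain arrays that are constant on classes and satisfy
$$0\le\gamma^0_b\le\gamma_b^1\le\Lambda,\qquad\gamma^0_b=\gamma^1_b\ \text{ outside }\mathcal W.$$
Neither $Q_b$ nor $\gamma^1_b$ will depend on $l$. Initially $Q_L=(P_t)_t$ and both gains are zero.

Call a variable *short* if it consists of boundedly many numbers per class and time, each a bounded multiple of $1/L$. Every $Q_b$ will be short. Since $V$ is large in terms of $L$, the short variables below have entropy at most $Vn/L^4$.

For $j=0,1$, define
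$$F_b^j(s)=\hat H\big(T_{\le b}(\gamma_b^j+s)\,\big|\,U^{(j)},\mathbf A,Q_b\big),$$
$$\tilde F_b^j=\min_{s\ge0}\Big\{F_b^j(s)+\frac{Vn}{2\varepsilon}\big(s-(2+j)\varepsilon\big)^2\Big\}.\tag{12}$$
For each $b$, the standard noise $\Xi$ is drawn afresh, independently of $Q_b$ and of the network variables.

By (G1), $F_b^j$ has slope in $[0,Vn]$. Any minimizer in (12) therefore lies in $[(1+j)\varepsilon,(2+j)\varepsilon]$.

Put $\Theta_b=\tilde F_b^0-\tilde F_b^1$. Then $\Theta_0=0$. Also
$$F_L^0(0)-F_L^1(0)=I\big(U^k_{\mathcal W};T_{\le L}(0)\,\big|\,U^{(0)},\mathbf A,Q_L\big),$$
so (10) gives
$$\Theta_L\ge nH(U_{\mathcal W}|U_{\mathcal W^c})-(3\varepsilon+o(1))Vn.\tag{13}$$

#### Construction of step $b$

Let $\mathcal B=\mathcal B_b$ and $M=|\mathcal B|n$. Thus $M\sim Vn/L$, and short variables have entropy $o(M)$.

Let $\mathbf A_b$ be the fading from earlier intervals into $\mathcal B$, and $\mathbf A_{-b}$ the remaining fading. The unsubscripted arrays $x,X^\circ$ now refer to transmitters in earlier intervals. On $\mathcal B$,
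$$Y=\langle A,X^\circ+x\rangle+\tilde Z,$$
where $\tilde Z$ is the noise plus the interference from inside $\mathcal B$. With a new standard array $\Xi'$, put
$$Z'=\eta\tilde Z+\sqrt{\eta(1-\eta)}\,\Xi',\qquad Z''=\tilde Z-Z'.$$

Let $s_1$ attain $\tilde F_b^1$. Define
$$S_1=\big(U^{(1)},\mathbf A_{-b},Q_b,T_{<b}(\gamma_b^1+s_1)\big),\qquad T=T_{\mathcal B}(\gamma^1_b+s_1),\qquad\zeta^1=x-\mathbb E[x|S_1].$$
For $v\in\mathcal B$, let $a_{v,t}=\sum_u\bar g_{uv}|\zeta^1_{u,t}|^2$, and round it up to a multiple $\hat a_{v,t}$ of $1/L$. Put
$$S_1^+=(S_1,\hat a),\qquad\mathcal C_1=(S_1^+,Z',\mathbf A_b),$$
$$N=\langle A,\zeta^1\rangle+Z'',\qquad\sigma=1-\eta+\hat a,\qquad\hat N=\mathbb E[N|\mathcal C_1,T]/\sigma.$$

Let $J^\circ_{v,t}$ be the average of $\mathbb E[|\hat N_{v',t}|^2\,|\,S_1^+]$ over $v'$ in the class of $v$. Let $J$ be $\min\{J^\circ,(1-\eta)/\sigma\}$, rounded down to a multiple of $1/L$. Set $Q_{b-1}=(Q_b,\hat a,J)$, which is a function of $S_1^+$.

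The rates in Lemma 6 are defined on $\mathcal B$ by
$$d'=\frac{J}{1-J\hat a}\in[0,1],\qquad r=-\ln\big(1-(1-\eta)d'\big).$$
They do not depend on $l$. Direct substitution gives
$$J=\frac{d'}{1+d'\hat a},\qquad-\ln(1-\sigma J)\ge r+J\hat a,\qquad d'\le d+\eta,\tag{14}$$
where $d$ corresponds to $r$ as in Section III.

We now suppress the time index. For $v\in\mathcal B\setminus\mathcal W$, put
$$a_v^*=\sum_{u\in\mathcal W}\bar g_{uv}P_u\mu_u,\qquad J_v^*=\frac{d'_v}{1+d'_va^*_v},\qquad J_v^-=\min(J_v,J_v^*).$$
Update the gains by $\gamma^j_{b-1}=\gamma^j_b+\dot\gamma^j$, where
$$\dot\gamma^1_u=\sum_{v\in\mathcal B}\bar g_{uv}J_v,\qquad
\dot\gamma_u^0=\begin{cases}\dot\gamma^1_u,&u\notin\mathcal W,\\ \sum_{v\in\mathcal B\setminus\mathcal W}\bar g_{uv}J^-_v,&u\in\mathcal W.\end{cases}\tag{15}$$
These increments are $O(1/L)$, and they preserve the stated properties of the gains.

Finally, let $s_0$ attain $\tilde F^0_{b-1}$, and define
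$$S_0=\big(U^{(0)},\mathbf A_{-b},Q_b,T_{<b}(\gamma_b^0+s_0)\big).$$
Since $\gamma^0_b+s_0\le\gamma_b^1+s_1$, we can generate these observations from those in $S_1$ by scaling and adding independent noise. Adjoin that noise to $S_1$. This changes none of the earlier definitions, and makes $S_0$ a function of $S_1$.

Put $\zeta^0=\mathbb E[x|S_1]-\mathbb E[x|S_0]$ and $\Delta_v=\sum_u\bar g_{uv}|\zeta^0_u|^2$. Round $\Delta$ up to a multiple $\hat\Delta$ of $1/L$, and let
$$S_0^+=(S_0,Q_{b-1},\hat\Delta),\qquad\mathcal C_0=(S_0^+,\mathbf A_b),\qquad G=\langle A,\zeta^0\rangle+Z',\qquad\delta=\hat\Delta+\eta.$$
Note that $\mathcal C_0$ determines $Y-(G+N)$.

#### Analysis of step $b$

The entropy removed from observer $j$ and the entropy added are, respectively,
$$\Phi_j=\hat H\big(T_{\mathcal B}(\gamma^j_b+s_j)\,\big|\,S_j,\mathbf A_b\big),\qquad\Gamma_j=I\big(x;\sqrt{\dot\gamma^j}\,x+\Xi''\,\big|\,S_j,Q_{b-1}\big),$$
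where $\Xi''$ is a new standard array.

**Claim 1.** $\Theta_b-\Theta_{b-1}\le\Phi_0-\Phi_1-\Gamma_0+\Gamma_1+o(M)$.

*Proof.* Let $R_j(s)=\hat H(T_{<b}(\gamma^j_b+s)|U^{(j)},\mathbf A_{-b},Q_b)$. The array $\mathbf A_b$ is independent of the sources, $\mathbf A_{-b}$ and all signals in earlier intervals, jointly. Conditioning on a short variable creates at most $o(M)$ mutual information between them. Hence the chain rule gives
$$F_b^j(s_j)=R_j(s_j)+\Phi_j+o(M).$$

In $F^j_{b-1}(s_j)$, use (G1) to split each Gaussian observation into one with gain $\gamma^j_b+s_j$ and one with gain $\dot\gamma^j$. Drop $\mathbf A_b$ from the conditioning, at cost $o(M)$. Then replace the noise of the first observation by the noise used in $S_j$. That noise has mutual information at most $H(Q_{b-1})$ with $Q_{b-1}$ and the network variables together. By Lemma 1, the replacement costs $O(Vn/L^2)=o(M)$. The chain rule now gives
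$$F^j_{b-1}(s_j)=R_j(s_j)+\Gamma_j+o(M).$$

By the choice of $s_0$ and $s_1$,
$$\tilde F^0_b-\tilde F^0_{b-1}\le F^0_b(s_0)-F^0_{b-1}(s_0),\qquad\tilde F^1_b-\tilde F^1_{b-1}\ge F^1_b(s_1)-F^1_{b-1}(s_1).$$
Subtracting proves the claim. □

**Claim 2.** For $j=0,1$, the array $x-\mathbb E[x|S_j]$ is diffuse given $S_j$.

*Proof.* Uniformly in $s\in[0,1]$,
$$F_b^1(s)=R_1(s)+O(M),\qquad F^0_{b-1}(s)=R_0(s)+O(M).$$
Indeed, the observations of $\mathcal B$ contribute between $-H(Q_b)$ and $O(M)$ to $\hat H$, by the power constraints. The increments (15) contribute between $0$ and $O(Vn/L)$.

Let $\tau=L^{-1/2}$. Comparing (12) at $s_j$ and at $s_j\pm\tau$ gives
$$2R_j(s_j)-R_j(s_j+\tau)-R_j(s_j-\tau)\le Vn\tau^2/\varepsilon+O(M).$$
Up to an additive constant, $R_j$ is the function $R$ of Lemma 2. By that lemma, extra information $O(M)$ moves the conditional mean by $O(VnL^{-1/2})$ in mean square. □

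**Claim 3.** The estimates (5) hold.

*Proof.* Condition on the sources, $\mathbf A_{-b}$ and the channel noises of earlier intervals. Then $\mathbf A_b$ has its original law. Reveal it, and then reveal the sequences $\tilde Z_v^n$, $v\in\mathcal B$, in increasing order of $v$. Each is a standard array shifted by interference that is already determined.

The divergence of $\tilde Z$ from an independent standard array is thus the expected energy of this interference. The fading into $v$ is centered and independent of the inputs of all earlier nodes, so this energy is at most $n|\mathcal B|^2\Lambda/V=o(M)$.

Conditioning further on the observation noises and on short variables adds $o(M)$ to the divergence. Therefore, given $(S_1^+,x)$, the triple $(\mathbf A_b,Z',Z'')$ is within divergence $o(M)$ of independent fading and Gaussian noises with variances $\eta$ and $1-\eta$.

We apply Lemma 4 twice, with
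$$(\zeta,z,S,c)=(\zeta^1,Z'',(S_1^+,Z'),\hat a)\qquad\text{and}\qquad(\zeta,z,S,c)=(\zeta^0,Z',S_0^+,\hat\Delta).$$
Hypothesis 2 has just been checked, and hypothesis 3 follows from (11). In the first case, hypothesis 1 follows from Claim 2, because $I(x;\hat a,Z'|S_1)=o(M)$.

In the second case, let $I(\zeta^0;E|S_0^+)=O(M)$ and put $E'=(E,Q_{b-1},\hat\Delta)$. Redraw $E'$ from its conditional law given $(S_0,\zeta^0)$, independently of everything else. This preserves the law of $(S_0,\zeta^0,E')$, and makes $E'$ independent of $x$ given $S_1$. Afterwards,
$$\mathbb E[\zeta^0|S_0,E']=\mathbb E[x|S_0,E']-\mathbb E[x|S_0],\qquad I(x;E'|S_0)=O(M).$$
Claim 2 applies again. □

Write $\lesssim$ for an inequality up to an additive $(C\eta+o(1))M$. Sums over nodes in (16)–(18) and (20) also run over time.

**Claim 4.**
$$\begin{aligned}\Phi_0-\Phi_1\lesssim{}&\sum_{v\in\mathcal B\setminus\mathcal W}\mathbb E\ln(1+J_v\Delta_v)+3\varepsilon M\\&+\sum_{u\in\mathcal B\cap\mathcal W}\mathbb E\big[\mu_u-1-\ln\mu_u+\mu_uP_u\gamma^0_{b,u}-r_u-J_ua_u\big].\end{aligned}\tag{16}$$

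*Proof.* We first note two facts about $J^\circ$. In the expectation of a weighted sum over whole classes, $|\hat N|^2$ may be replaced by $J^\circ$ if the weights are constant on classes and determined by $S_1^+$. The weights in (6) and (7) have this property.

Also, $J\le J^\circ$ and
$$\sum_{v\in\mathcal B}\mathbb E(J_v^\circ-J_v)\le(2\eta+o(1))M.\tag{17}$$
To see this, observe that $J^\circ$ is at most the class average of $\mathbb E[|N|^2|S_1^+]/\sigma^2$. By (5) and (G2), $\sum\mathbb E(J^\circ-1/\sigma)^+=o(M)$. Capping and rounding lose at most a further $2\eta+1/L$ per sample.

Split $T=(T',T'')$ and $N=(N',N'')$ according to $\mathcal B\setminus\mathcal W$ and $\mathcal B\cap\mathcal W$. Raising a gain increases $\hat H$, so
$$\Phi_0\le\hat H(T'|S_0,\mathbf A_b)+\sum_{u\in\mathcal B\cap\mathcal W}\hat H\big(T_u(\gamma_b^0+s_0)\,\big|\,Q_b\big),$$
$$\Phi_1=\hat H(T'|S_1,\mathbf A_b)+\hat H(T''|T',S_1,\mathbf A_b).$$
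We bound the resulting three contributions.

*Nodes outside the cut.* The first terms differ by
$$I(S_1;T'|S_0,\mathbf A_b)\le I(\mathcal C_1;T'|\mathcal C_0)+o(M).$$
The variable $\mathcal C_0$ contains all the fading and the sources of the nodes outside $\mathcal W$. Hence $T'$ is a function of $\mathcal C_0$, the entries of $G+N$ on $\mathcal B\setminus\mathcal W$, and independent noise. Apply (7) to these entries. Using $T$ instead of $T'$ in the definition of $\hat N$ can only increase the bound. With (17), we obtain the first sum in (16).

*Nodes inside the cut, for observer 0.* Compare each Gaussian observation with $\mathcal{CN}(0,1/\mu_{u,t})$. This gives
$$\hat H\big(T_u(\gamma_b^0+s_0)\,\big|\,Q_b\big)\le\varepsilon n+\sum_t\mathbb E\big[\mu_u-1-\ln\mu_u+\mu_u(\gamma^0_{b,u}+2\varepsilon)|x_u|^2\big].$$
The term containing $2\varepsilon$ is at most $2\varepsilon n$. After summing over a class, the remaining $|x_u|^2$ may be replaced by $P_u$.

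*Nodes inside the cut, for observer 1.* The observation noise in $T''$ is independent of everything else, so $\hat H(T''|T',\mathcal C_1,N'')\ge0$. Therefore
$$\hat H(T''|T',S_1,\mathbf A_b)\ge I(N'';T''|T',\mathcal C_1)\ge I(N'';T|\mathcal C_1)-I(N'';N'|\mathcal C_1).$$
The last term is $o(M)$ by (5). By (6), $J\le J^\circ$ and (14), the preceding term is at least $\sum_{u\in\mathcal B\cap\mathcal W}\sum_t\mathbb E(r_u+J_ua_u)-o(M)$. □

Let $a_v'$ and $\Delta'_v$ be the parts of $a_v$ and $\Delta_v$ contributed by transmitters in $\mathcal W$.

**Claim 5.**
$$\begin{aligned}\Gamma_1&\le\sum_{v\in\mathcal B}\mathbb EJ_va_v,\\ \Gamma_0&\ge\sum_{v\in\mathcal B\setminus\mathcal W}\mathbb E\big[J_v^-(a'_v+\Delta'_v)+J_v(a_v-a_v'+\Delta_v-\Delta'_v)\big]-o(M).\end{aligned}\tag{18}$$

*Proof.* By (G1), $\Gamma_j$ is an integral of estimation errors weighted by $\dot\gamma^j$. Using the estimator $\mathbb E[x|S_1]$ gives the first bound.

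For the second, $Q_{b-1}$ and the added observation carry information $O(M)$. By Claim 2, they move $\mathbb E[x|S_0]$ by $o(Vn)$ in mean square. Since $\dot\gamma^0=O(1/L)$,
$$\Gamma_0\ge\sum_{u,t}\mathbb E\,\dot\gamma^0_{u,t}|\zeta^0_{u,t}+\zeta^1_{u,t}|^2-o(M).$$
The cross term is $o(M)$, because $S_1^+$ determines $\dot\gamma^0\zeta^0$ and $\mathbb E\|\mathbb E[\zeta^1|S_1^+]\|^2=o(Vn)$. Substitute (15), and discard the nonnegative terms with $v\in\mathcal W$. □

#### Summing the steps

Insert (16) and (18) into Claim 1. The terms $J_ua_u$ with $u\in\mathcal W$ cancel. Since $\ln(1+J\Delta)\le\ln(1+J\Delta')+J(\Delta-\Delta')$, each sample outside $\mathcal W$ contributes at most the left side of
$$\ln(1+J\Delta')+Ja'-J^-(a'+\Delta')\le\ln(1+d'a^*)-J^*a^*.\tag{19}$$

We verify (19). Its right side is nonnegative, and if $J^-=J$ its left side is nonpositive. Otherwise $J^-=J^*$. By (14) and $a'\le\hat a$, we have $J\le d'/(1+d'a')$. Consequently,
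$$\ln(1+J\Delta')+Ja'\le\ln\frac{1+d'(a'+\Delta')}{1+d'a'}+\frac{d'a'}{1+d'a'}\le\ln\big(1+d'(a'+\Delta')\big).$$
The function $y\mapsto\ln(1+d'y)-J^*y$ is maximized at $y=a^*$, which proves (19).

Using $d'\le d+\eta$, we conclude that
$$\begin{aligned}\Theta_b-\Theta_{b-1}\lesssim{}&\sum_{v\in\mathcal B\setminus\mathcal W}\mathbb E\big[\ln(1+d_va_v^*)-J_v^*a_v^*\big]+3\varepsilon M\\&+\sum_{u\in\mathcal B\cap\mathcal W}\mathbb E\big[\mu_u-1-\ln\mu_u+\mu_uP_u\gamma^0_{b,u}-r_u\big].\end{aligned}\tag{20}$$

For $u\in\mathcal W$, (15) gives $\gamma^0_{b,u}\le\sum_{v\notin\mathcal W}\bar g_{uv}J_v^*$. When (20) is summed over $b$, the terms $\mu_uP_u\gamma^0_{b,u}$ therefore total no more than the terms $J_v^*a_v^*$. What remains is $\sum_t\mathbb E[\bar\Psi_{\mathcal W}-r_{\mathcal W,t}]$ and the error terms. Together with $\Theta_0=0$ and (13), this proves Lemma 6. ∎

## VI. Capacity Region of Dense Acyclic Fading Networks

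Now let the nodes of $\mathcal N$ hold independent messages with rates $R_u$. The proof of Theorem 1 applies unchanged, with $R_{\mathcal W}$ in place of $H(U_{\mathcal W}|U_{\mathcal W^c})$.

**Theorem 2.** *Consider a network of Section II-D with $V\ge V_0$, where $V_0$ is as in Theorem 1. For every achievable rate vector $R$, there is $0\le R'\le R$ in the closure of the region achieved by Gaussian compress-and-forward such that*
$$\sum_u(R_u-R_u')\le2\varepsilon V.$$

*Proof.* Take the policy of Theorem 1. We discard relays as in [1, Section V-B]. Let $\mathcal T$ minimize $f$. Then $f(\mathcal T)\le0$, so $R_{\mathcal T}\le\varepsilon V$.

Silence $\mathcal T$. For $\mathcal W\subseteq\mathcal N\setminus\mathcal T$, the chain rule bounds $C_{\mathcal W\cup\mathcal T}$ by $C_{\mathcal T}$ plus the mutual information across $\mathcal W$ in the remaining network. The cut function of that network is therefore at least
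$$\phi(\mathcal W)=f(\mathcal W\cup\mathcal T)-f(\mathcal T).$$
This function is nonnegative and sub-modular, and (8) gives $\phi(\mathcal W)\ge R_{\mathcal W}-\varepsilon V$.

By (S3), a further total rate reduction of at most $\varepsilon V$ yields $R'\ge0$ with $R'_{\mathcal W}\le\phi(\mathcal W)$ for all such $\mathcal W$. After scaling by any factor less than one, these inequalities are strict for every cut containing a node of positive rate. Proposition 1 applies. ∎

**Corollary 1.** *In the model of Section II-D, take layers $0,\dots,\kappa$ of $m$ nodes each. Let every link from one layer to the next have gain $\rho/m$, with no other links. Let layer $0$ hold independent messages, and let layer $\kappa$ be $\mathcal D$. For fixed $\rho>0$ and $\kappa$, the sum capacity $C_m$ satisfies*
$$\ln\frac\rho\kappa-1\le\liminf_{m\to\infty}\frac{C_m}m\le\limsup_{m\to\infty}\frac{C_m}m\le2\ln\Big(2+\sqrt{\frac\rho\kappa}\Big)-1.$$
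*In the same limit, the cut-set bound permits at least $\ln\rho-1$ per source.*

*Proof.* By (4) and [27],
$$\psi(y):=\lim_{m\to\infty}\frac1m\mathbb E\ln\det\Big(I+\frac ymAA^\dagger\Big)=\mu-1-2\ln\mu,\qquad\frac1\mu=\frac{1+\sqrt{1+4y}}2,$$
where $A$ is $m\times m$. The convergence is uniform on bounded sets. Since $\sqrt y\le1/\mu\le1+\sqrt y$ and $e^{\mu/2}\le1+\mu$,
$$\ln y-1\le\psi(y)\le2\ln(2+\sqrt y)-1.$$

For the upper bound, take the policy of Theorem 1. Let $\bar r_j$ be the expected average of $r_u$ over layer $j$. Put $y_0=1$, $y_\kappa=0$, and $y_j=e^{-\bar r_1-\dots-\bar r_j}$ otherwise.

Consider the cut formed by layers $0,\dots,j$. Its log-determinant is separately concave in $p$ and in $d$, and its expectation is symmetric within layers. We may thus replace $p$ and $d$ by their layer averages. The Jensen and Cauchy–Schwarz inequalities then give
$$\frac{C_m}m\le\ln y_j+2\ln\Big(2+\sqrt{\rho(1-y_{j+1}/y_j)}\Big)-1+(\kappa+1)\varepsilon+o(1).$$
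Some $j$ has $y_j-y_{j+1}\le1/\kappa$, and $y_j\le1$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves the upper bound.

For the lower bound, assume $\ln(\rho/\kappa)>1$, since otherwise it is trivial. Take $p=1$, take $r=0$ in layer $0$, and choose $r$ constant on the other layers so that $y_j=1-j/\kappa$. Give all sources the same rate. By (S2), it suffices to check cuts that are unions of layers. Each maximal run of layers in such a cut, ending at layer $j$, contributes to $\lim f/m$ at least
$$\psi\Big(\frac\rho{\kappa-j}\Big)+\ln y_j\ge\ln\frac\rho\kappa-1.$$
The same argument with $d=1$ and no penalty evaluates the cut-set bound at independent Gaussian inputs. ∎

**Remark 2.** As $m\to\infty$ and then $\rho\to\infty$, the cost of $\kappa$ hops relative to one hop is exactly $\ln\kappa$ per source. Thus the leading term of the gap in [6] cannot be improved in this regime, even by coherent relays. If each layer were instead one coherent $m$-antenna relay, decode-and-forward would achieve $\psi(\rho)$ per source at every depth. Theorem 1 therefore fails if relays may have a number of antennas proportional to $V$.

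## VII. Conclusions

For acyclic fading networks with weak links, single-antenna relays, one fully informed decoder and no knowledge of downstream fading, the sufficient conditions of Yassaee and Aref are necessary to within $o(V)$. In these networks the penalty for describing relay noise is part of the leading term of capacity, whatever code the relays use.

The argument gives no useful value of $V_0$. It does not cover networks with cycles or multicast to several separate decoders.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Omega(y)=-\ln\mathbb E[e^{-\|y-x\|^2}|S]$. Let $\mathbb E_y$ denote expectation under the conditional law of $x$ tilted by $e^{-\|y-x\|^2}$. Then $\nabla\Omega=2\mathbb E_y(y-x)$, and $\Omega\ge\mathbb E_y\|y-x\|^2$ because divergence is nonnegative. Hence $\sqrt\Omega$ is 1-Lipschitz.

By (G2), we can couple the noises given $(x,S)$ so that $\mathbb E\|\Xi-\Xi'\|^2\le\theta$. Also
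$$\mathbb E\Omega(x+\Xi')=m+I(x;x+\Xi'|S)\le m+\mathbb E\|x\|^2.$$
Thus $\mathbb E\Omega(x+\Xi)$ and $\mathbb E\Omega(x+\Xi')$ differ by at most $\theta+2\sqrt{\theta(m+\mathbb E\|x\|^2)}$.

Finally, $h(x+\Xi'|S)=m\ln\pi+\mathbb E\Omega(x+\Xi')$. The corresponding formula for $\Xi$ holds after subtracting a divergence, which is at most $\theta$ by data processing. ∎

*Proof of Lemma 2.* The left side equals $\mathrm{mmse}(x|S(s))-\mathrm{mmse}(x|S(s),E)$. By (G1),
$$\tau\,\mathrm{mmse}(x|S(s))\le R(s)-R(s-\tau).$$
For a new observation $O=\sqrt\tau x+\Xi'$ with independent noise,
$$\tau\,\mathrm{mmse}(x|S(s),E)\ge I(x;O|S(s),E)\ge R(s+\tau)-R(s)-I(x;E|S(s)).$$
Subtract the two bounds. ∎

## Appendix B: Proof of Lemma 4

Call the product law in hypothesis 2 the reference law. Under it, given $(S,\zeta)$, the variables $|y_i|^2$ are independent and uniformly sub-exponential. The Donsker–Varadhan inequality and hypothesis 3 give
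$$\sum_i\mathbb E\frac{|y_i|^2}{c_i+\nu}=M+o(M).$$
Comparing $y$ with independent $\mathcal{CN}(0,\nu)$ entries also gives
$$I(\zeta;A,y|S)\le o(M)+\mathbb E\|y\|^2/\nu=O(M).$$
By the first estimate, it suffices to prove
$$h(y|A,S)\ge\sum_i\mathbb E\ln\pi e(c_i+\nu)-o(M).\tag{21}$$

*Reduction to one sample.* Order the samples. Let $A_i$ be the fading vector of sample $i$, and put $F_i=(S,A_{<i},y_{<i})$. Let $\theta_i$ be the average divergence of $(A_i,z_i)$ given $(F_i,\zeta)$ from its reference law. The chain rule gives $\sum_i\theta_i=o(M)$ and
$$h(y|A,S)\ge\sum_ih(y_i|A_i,F_i)-\sum_i\theta_i.$$

*Overlaps.* For $i=(v,t)$, draw $\zeta^{(i)}$ from the law of $\zeta$ given $F_i$, using new randomness. Put
$$w_i=\sum_ug_{uv}\zeta_{u,t}\overline{\zeta^{(i)}_{u,t}}.$$
Fix $v$. Let $E$ consist of $A$, $y$, the copies $(\zeta^{(v,t)})_t$ and the quadrants of $(w_{v,t})_t$. The copies are generated from $(S,A,y)$, so $I(\zeta;E|S)\le O(M)+n\ln4=O(M)$.

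Since $E$ specifies the quadrant of $w_{v,t}$, we have $\mathbb E|w_{v,t}|\le\sqrt2\,\mathbb E|\mathbb E[w_{v,t}|S,E]|$. Diffuseness now yields
$$\sum_t\mathbb E|w_{v,t}|\le O(1/V)\sqrt{Vn\,\mathbb E\|\mathbb E[\zeta|S,E]\|^2}=o(n).$$
This holds for the worst $v$, so $\sum_i\mathbb E|w_i|=o(M)$.

*Conditional densities.* Let $q_i(\cdot|A_i,F_i)$ be the conditional density that $y_i$ would have if $(A_i,z_i)$ had its reference law, independently of $(F_i,\zeta)$. Let $\varphi_i$ be the $\mathcal{CN}(0,c_i+\nu)$ density.

For a fixed bounded array $\zeta$ and $\omega\in\mathbb C$, Taylor expansion of the independent factors gives
$$\mathbb E_A\,e^{\mathrm i\operatorname{Re}(\bar\omega\langle A,\zeta\rangle_i)}=e^{-|\omega|^2\sum_ug_{uv}|\zeta_{u,t}|^2/4}+O(|\omega|^3V^{-1/2}).$$
Apply this to $\zeta$ and to $\zeta-\zeta^{(i)}$, and expand the square. With $A_i$ drawn from its reference law, the mean squared difference between the characteristic functions of $q_i$ and $\varphi_i$ is at most
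$$O(1)\,e^{-\nu|\omega|^2/2}\Big[|\omega|^2\Big(\mathbb E|w_i|+\mathbb E\big|\textstyle\sum_ug_{uv}|\zeta_{u,t}|^2-c_i\big|\Big)+|\omega|^3V^{-1/2}\Big].$$
By Plancherel's theorem, $\|q_i-\varphi_i\|_2\to0$ in mean square, on average over $i$. Both are probability densities and the $\varphi_i$ are uniformly tight, so $\|q_i-\varphi_i\|_1\to0$ in the same sense.

*Entropy.* Data processing gives
$$-h(y_i|A_i,F_i)\le\theta_i+\mathbb E\ln q_i(y_i|A_i,F_i).$$
Choose $i$ uniformly. By Pinsker's inequality and the preceding paragraph, the law of $(i,F_i,A_i,y_i)$ is within total variation $o(1)$ of the law in which $A_i$ has its reference law and $y_i$ has conditional density $\varphi_i$. Under the latter law, $q_i(y_i)/\varphi_i(y_i)\to1$ in probability.

Since $q_i\le1/(\pi\nu)$, the variable $\max(\ln q_i,-\lambda)$ is bounded for each fixed $\lambda$. Therefore
$$\mathbb E\ln q_i\le\mathbb E\int\varphi_i\max(\ln\varphi_i,-\lambda)+o(1).$$
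As $\lambda\to\infty$, the integral tends to $-\ln\pi e(c_i+\nu)$, uniformly for bounded $c_i$. This proves (21). ∎

## Appendix C: Proof of Lemma 5

*Proof of (6).* We have $I(N;T|\mathcal C_1)=\mathsf D(N|\mathcal C_1,T;\sigma)-o(M)$. This divergence is at least the expected log-ratio of the densities
$$\bigotimes_i\mathcal{CN}\big(\sigma_i\hat N_i,\ \sigma_i(1-\sigma_iJ_i)\big)\qquad\text{and}\qquad\bigotimes_i\mathcal{CN}(0,\sigma_i).$$
That expectation equals
$$\sum_i\mathbb E\Big[-\ln(1-\sigma_iJ_i)+\frac{\sigma_i|\hat N_i|^2-J_i|N_i|^2}{1-\sigma_iJ_i}\Big].$$
By (G2), replacing $|N_i|^2$ by $\sigma_i$ costs $o(M)$.

*Proof of (7).* Take a new standard array $\Xi$. For $0\le\tau<1$, put
$$G_\tau=\tau G+\sqrt{\tau(1-\tau)\delta}\,\Xi,\qquad\xi=\frac{G-G_\tau}{(1-\tau)\delta},\qquad\mathcal F_\tau=(\mathcal C_0,G_\tau,T).$$
By (5), given $\mathcal C_0$, the triple $(G,N,\Xi)$ has divergence $o(M)$ from a product Gaussian law. Under that Gaussian law, $G_\tau$, $\xi$ and $N$ are independent, and $\xi-N/\sigma$ is independent of $(G_\tau,G+N)$.

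Fix $\tau_0<1$. The errors below are uniform for $\tau\le\tau_0$. By the chain rule for divergence and (G2), the conditional mean of $\xi-N/\sigma$ given $(\mathcal C_0,G_\tau,G+N)$ has mean square $o(M)$. The Markov assumption then gives
$$\mathbb E\big\|\mathbb E[\xi-N/\sigma\,|\,\mathcal F_\tau]\big\|^2=o(M).\tag{22}$$

The array $G_\tau$ is an observation of $G/\sqrt\delta$ with gain $\tau/(1-\tau)$. Applying (G1) with and without $T$,
$$\frac d{d\tau}I(G_\tau;T|\mathcal C_0)=\sum_i\mathbb E\,\delta_i\big|\mathbb E[\xi_i|\mathcal F_\tau]-\mathbb E[\xi_i|\mathcal C_0,G_\tau]\big|^2\le\sum_i\mathbb E\,\delta_i\big|\mathbb E[\xi_i|\mathcal F_\tau]\big|^2.$$

Let $\alpha=1/(1+(1-\tau)\delta J)$. By (22), we may replace $\xi$ in the last expression by $\alpha\hat N+(1-\alpha)\xi$, at cost $o(M)$. Jensen's inequality then removes the conditioning.

Expand the resulting square. Since $(\mathcal C_1,\Xi)$ determines $\xi$, we may replace $\hat N$ by $N/\sigma$ in the cross term. By (G2), that term and the term in $|\xi|^2$ are within $o(M)$ of their Gaussian values. Hence
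$$\frac d{d\tau}I(G_\tau;T|\mathcal C_0)\le\sum_i\mathbb E\Big[\delta_i\alpha_i^2|\hat N_i|^2+\frac{(1-\alpha_i)^2}{1-\tau}\Big]+o(M).$$
The bracket is nonnegative and equals $\delta_iJ_i\alpha_i+\delta_i\alpha_i^2(|\hat N_i|^2-J_i)$. Its integral over $[0,1]$ is the bracket in (7).

Finally,
$$I(\mathcal C_1;T|\mathcal C_0)=I(G_{\tau_0};T|\mathcal C_0)+I(\mathcal C_1;T|\mathcal C_0,G_{\tau_0}).$$
By data processing, (5) and (G2), the last term is at most
$$\mathsf D\big(N+G-G_{\tau_0}\,\big|\,\mathcal C_1,G_{\tau_0};\sigma\big)\le O(1-\tau_0)M+o(M).$$
Let $\tau_0\to1$ after taking the limit. ∎

## References

[1] M. H. Yassaee and M. R. Aref, "Slepian–Wolf coding over cooperative relay networks," *IEEE Trans. Inf. Theory*, 2011; arXiv:0910.3509.

[2] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[3] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

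[4] T. A. Courtade and A. Özgür, "Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?" *Proc. ISIT*, 2015.

[5] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2018.

[6] R. Kolte, A. Özgür and A. El Gamal, "Capacity approximations for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2015.

[7] U. Niesen, B. Nazer and P. Whiting, "Computation alignment: Capacity approximation without noise accumulation," *IEEE Trans. Inf. Theory*, 2013.

[8] M. Aleksic, P. Razaghi and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, 2009.

[9] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

[10] I. Estella Aguerri, A. Zaidi, G. Caire and S. Shamai, "On the capacity of cloud radio access networks with oblivious relaying," *IEEE Trans. Inf. Theory*, 2019.

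[11] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, 2022.

[12] D. Gündüz, Y. Liu and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034.

[13] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[14] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[15] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[16] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," *Commun. Math. Phys.*, 2023.

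[17] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[18] G. Reeves, "Conditional central limit theorems for Gaussian projections," *Proc. ISIT*, 2017.

[19] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

[20] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

[21] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[22] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, 2021.

[23] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[24] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

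[25] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[26] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[27] W. Hachem, P. Loubaton and J. Najim, "A CLT for information-theoretic statistics of Gram random matrices with a given variance profile," *Ann. Appl. Probab.*, 2008; theorem numbering as in arXiv:0706.0166.

[28] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[29] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.
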